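# Lipschitzian Stability and Solution Counts of Definable Variational Systems under Transposition

Claude

*Autonomous unpublished manuscript*

We compare the variational system $x\in Ay+\partial\varphi(y)$ in $\mathbb R^n$ with the system obtained by transposing $A$. If $\varphi$ is lower semicontinuous and definable (for instance, semialgebraic) with locally closed subgradient graph, then the two solution maps are Lipschitz-like simultaneously and have the same exact Lipschitzian bound. This fails for some nondefinable Lipschitzian potentials. The local numbers of solutions may nevertheless differ. For Lipschitz-like systems with convex definable potentials we find all pairs of such numbers: the two numbers are equal if $n\le3$, while for $n\ge4$ the possible pairs are $(1,1)$ and all $(k,l)$ with $k,l\ge2$. The pair $(1,2)$ occurs for a nonconvex semialgebraic potential on the plane.

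*Keywords:* Variational systems, Lipschitzian stability, second-order subdifferentials, adjoint generalized equations, o-minimal structures, local degree

*Mathematics Subject Classification:* 49J52, 49J53, 90C31

## 1. Introduction

This paper is concerned with finite-dimensional variational systems

$$0\in f(x,y)+Q(y),\tag{1}$$

where $x$ is a parameter, the *base* $f$ is strictly differentiable at a solution $(\bar x,\bar y)$ with $\nabla_xf(\bar x,\bar y)$ surjective, and the *field* $Q\colon\mathbb R^n\rightrightarrows\mathbb R^n$ has locally closed graph. Put $A:=\nabla_yf(\bar x,\bar y)$ and $\bar v:=-f(\bar x,\bar y)$. By Mordukhovich [9, Theorem 4.1(i)], the solution map of (1) is Lipschitz-like around $(\bar x,\bar y)$ if and only if the *partial adjoint generalized equation*

$$0\in A^*u+D^*Q(\bar y,\bar v)(u)\tag{2}$$

has only the trivial solution. The base enters (2) only through $A$, so it suffices to study

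$$S_A(x):=\{y\in\mathbb R^n\mid x\in Ay+Q(y)\}\tag{3}$$

around $(A\bar y+\bar v,\bar y)$.

The main examples in [9] are variational and hemivariational inequalities. There $Q=\partial\varphi$ is the basic subdifferential of a *potential* $\varphi$, and $D^*Q$ is the second-order subdifferential $\partial^2\varphi$. If $\varphi$ is $C^2$, the symmetry of the Hessian makes the asterisk on $A$ in (2) irrelevant. In general $\partial^2\varphi$ is a nonlinear set-valued mapping with no evident symmetry. We therefore ask two questions. *Can the asterisk still be dropped, so that $S_A$ and $S_{A^*}$ are equally stable? If so, do the two systems have the same number of solutions?*

For definable potentials with locally closed subgradient graph, the first answer is yes, including the exact bound (Theorem 3.3). No convexity or prox-regularity is needed. The second answer is no. Theorem 4.1 lists all pairs of solution counts for convex definable potentials and shows that they first differ in dimension four. For hemivariational inequalities with basic subgradients, even uniqueness can be lost under transposition (Example 4.6).

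The closest earlier results are the following. For variational inequalities over convex polyhedra, Dontchev and Rockafellar [2] proved that the Lipschitz-like property is equivalent to strong regularity. The latter is described by Robinson's determinant condition [12], which is unchanged by transposition. Both answers are then positive, and both counts equal one. Ma and Sun [8] extended the equivalence to $C^2$-cone reducible sets. They also found a convex semialgebraic set in $\mathbb R^3$ with a two-valued Lipschitz-like solution map. Their base is a gradient, so transposition has no effect on that example. Strong metric regularity of definable prox-regular subdifferentials is studied in [10].

Traces of symmetry in $\partial^2\varphi$ are known under prox-regularity and subdifferential continuity. Gfrerer and Outrata [5] showed that limiting tangent subspaces to $\operatorname{gph}\partial\varphi$ are self-adjoint; see also the derivative-coderivative inclusion of [14]. These subspaces form only part of $\partial^2\varphi$ and do not decide (2). Our use of determinant signs across hypersurfaces follows the piecewise affine theory [6, 12]. We know of no earlier comparison of the solution counts of $S_A$ and $S_{A^*}$ outside the single-valued case.

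Section 2 collects the preliminaries. Section 3 treats stability, and Section 4 treats the number of solutions. All spaces are Euclidean, $\mathbb B$ is the closed unit ball, $A^*$ is the transpose of $A$, and $\#$ denotes cardinality.

## 2. Lipschitzian Properties and Isotropic Fields

A mapping $S$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}S$ with modulus $\kappa$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$S(x)\cap V\subset S(x')+\kappa\|x-x'\|\mathbb B\quad\text{for all }x,x'\in U.\tag{4}$$

The infimum of such $\kappa$ is the *exact bound* $\operatorname{lip}S(\bar x,\bar y)$, which is $\infty$ if there is none. We count solutions by the *multiplicity*

$$\operatorname{mult}S(\bar x,\bar y):=\inf_{U,V}\ \sup_{x\in U}\ \#\big(S(x)\cap V\big).$$

A Lipschitz-like mapping has multiplicity one exactly when it has a single-valued Lipschitzian localization. For $S_A$ this is *strong regularity*. Once $(\bar y,\bar v)\in\operatorname{gph}Q$ is fixed, we omit the reference point $(A\bar y+\bar v,\bar y)$ of $S_A$.

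We write $N$ for the basic (limiting) normal cone, $\partial$ for the basic subdifferential, and

$$D^*Q(\bar y,\bar v)(u):=\{w\mid(w,-u)\in N((\bar y,\bar v);\operatorname{gph}Q)\},\qquad\partial^2\varphi:=D^*(\partial\varphi).$$

If $\operatorname{gph}Q$ is closed around $(\bar y,\bar v)$, then [9, Theorem 4.1(i)] gives

$$1/\operatorname{lip}S_A=\inf\big\{\|A^*u+w\|\ \big|\ w\in D^*Q(\bar y,\bar v)(u),\ \|u\|=1\big\}.\tag{5}$$

*Definable* refers to a fixed o-minimal structure on the real field. Semialgebraic sets form the basic example. We use the following standard facts [3]:

- Definable sets admit finite $C^1$ cell decompositions.
- The finite members of a definable family have bounded cardinality.
- The frontier $\operatorname{cl}X\setminus X$ of a nonempty definable set $X$ has smaller dimension than $X$.
- Definable maps do not raise dimension, and the dimensions of base and fibers add.
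- Definable Lipschitzian maps are directionally differentiable.

Equip $\mathbb R^n\times\mathbb R^n$ with the symplectic form

$$\omega\big((y,v),(y',v')\big):=\langle v,y'\rangle-\langle y,v'\rangle.$$

We call a field $Q$ *isotropic* if $\omega$ vanishes on the tangent spaces of every $C^1$ manifold contained in $\operatorname{gph}Q$. The graph of a definable isotropic field has dimension at most $n$; compare [4].

**Proposition 2.1 (subgradient fields are isotropic).** *If $\varphi$ is l.s.c. and definable, then its basic and Clarke subgradient mappings are definable and isotropic.*

**Proof.** Both graphs are given by first-order formulas and so are definable. The projection formula of [1] provides a finite partition of $\operatorname{dom}\varphi$ into $C^2$ manifolds $X$ such that $\varphi|_X$ is $C^2$ and every Clarke subgradient at $y\in X$ restricts to $d(\varphi|_X)(y)$ on $T_yX$. For each $X$, the pairs $(y,v)$ with this restriction property form a translate of the conormal bundle of $X$ by an exact form. This is a $C^1$ manifold on which $\omega$ vanishes.

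Now take a $C^1$ manifold contained in the finite union of these manifolds. Near each point of a dense open subset, it lies in one of them. The assertion follows by continuity of its tangent spaces. $\square$

Finally, let $F$ be a continuous, open, and finite-to-one map from a domain in $\mathbb R^n$ to $\mathbb R^n$. By the Chernavskii–Väisälä theorem and its standard consequences ([15], [11, Section I.4]), the local degrees $i(F,w)$ are nonzero and *all have the same sign*, and

$$|i(F,w)|=\operatorname{mult}F^{-1}(F(w),w).\tag{6}$$

## 3. Invariance of Lipschitzian Stability under Transposition

Put $K:=A^*-A$. By (3),

$$\operatorname{gph}S_{A^*}=\{(x+Ky,\,y)\mid(x,y)\in\operatorname{gph}S_A\}.\tag{7}$$

The first lemma describes the effect of this shear on a smooth branch of $S_A$.

**Lemma 3.1 (transposition of smooth branches).** *Let $Q$ be isotropic, let $s$ be a $C^1$ selection of $S_A$ on an open set, and let $H:=\nabla s(x)$. Then*

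$$\det(I+KH)=1\quad\text{and}\quad H(I+KH)^{-1}=H^*.\tag{8}$$

**Proof.** The points $(s(x),x-As(x))$ form a manifold in $\operatorname{gph}Q$. Hence $R:=I-AH$ satisfies $H^*R=R^*H$. Since $R+AH=I$ and $R+A^*H=I+KH$, we get

$$H^*(I+KH)=R^*H+H^*A^*H=(R+AH)^*H=H.$$

It remains to prove that $\det(R+AH)=\det(R+A^*H)$.

If $H$ is invertible, this holds because $RH^{-1}$ is symmetric. In general, the matrix $H+iR$ is invertible, since its Gram matrix is $H^*H+R^*R>0$. Thus $H_\varepsilon:=H+\varepsilon R$ is invertible for all but finitely many $\varepsilon$, and $H_\varepsilon^*R$ is symmetric. Apply the invertible case to the pair $(H_\varepsilon,R)$ and let $\varepsilon\to0$. $\square$

We call $(x,y)\in\operatorname{gph}S$ *$\kappa$-liftable* if $S$ has a $\kappa$-Lipschitzian selection near $x$ whose value at $x$ is $y$.

**Lemma 3.2 (removal of sets of codimension two).** *Let $S\colon\mathbb R^n\rightrightarrows\mathbb R^n$, and let $O$ be an open set such that $\Gamma:=\operatorname{gph}S\cap O$ is closed in $O$. Assume that the $\kappa$-liftable points are dense in $\Gamma$. Assume also that all other points of $\Gamma$ lie over a definable set $E\subset\mathbb R^n$ with $\dim E\le n-2$. Then $S$ is Lipschitz-like with modulus $\kappa$ around every point of $\Gamma$.*

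**Proof.** Let the point in question be the origin, and choose $\rho>0$ with $\rho\mathbb B\times(1+2\kappa)\rho\mathbb B\subset O$. Take $x_0,x_1$ and $y_0\in S(x_0)$, all of norm less than $\rho$. Put $x_t:=x_0+t(x_1-x_0)$.

Suppose first that the segment $[x_0,x_1]$ misses $E$. Consider the set of $t\in[0,1]$ for which some $y\in S(x_t)$ satisfies $\|y-y_0\|\le\kappa\|x_t-x_0\|$. It is closed by compactness. Its largest element is $1$, since otherwise a local selection would produce a larger one.

In general, approximate $(x_0,y_0)$ by liftable points. Moving along their selections, we obtain points $(x_0^j,y_0^j)\to(x_0,y_0)$ of $\Gamma$ with $x_0^j\notin E$. The cone over $E$ with vertex $x_0^j$ has dimension at most $n-1$. Hence there are $x_1^j\to x_1$ such that $[x_0^j,x_1^j]$ misses $E$. The first case and compactness now give (4). $\square$

**Theorem 3.3 (invariance of Lipschitzian stability).** *Let $Q\colon\mathbb R^n\rightrightarrows\mathbb R^n$ be definable and isotropic, with graph closed around $(\bar y,\bar v)\in\operatorname{gph}Q$. Then for every matrix $A$, the map $S_A$ is Lipschitz-like if and only if $S_{A^*}$ is, and*

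$$\operatorname{lip}S_A=\operatorname{lip}S_{A^*}.$$

*In the Lipschitz-like case both multiplicities are finite.*

**Proof.** By symmetry it suffices to show that every modulus $\kappa$ of $S_A$ is a modulus of $S_{A^*}$. Choose open balls $U,V$ for which (4) holds and $\Gamma:=\operatorname{gph}S_A\cap(U\times V)$ is closed in $U\times V$. The mapping $S_0(x):=S_A(x)\cap V$ is inner semicontinuous on $U$.

*Step 1: finitely many branches.* Since $\dim\Gamma\le n$, the sets $S_0(x)$ are finite, with uniformly bounded cardinality, for a dense set of $x\in U$. By inner semicontinuity the same bound holds for all $x\in U$. In particular, $\operatorname{mult}S_A<\infty$.

Partition $U$ into finitely many $C^1$ cells over each of which $\Gamma$ is a finite disjoint union of graphs of $C^1$ maps. We call these maps *branches*. By (4), every branch $s$ over an open cell satisfies $\|\nabla s\|\le\kappa$.

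*Step 2: the exceptional set.* For each branch $s$ over an open cell, the frontier of the graph of the bounded map $(s,\nabla s)$ has dimension at most $n-1$. So the points $x$ over which this frontier has an infinite fiber form a set of dimension at most $n-2$. Let $D$ be the closure of the union of these sets, the cells of dimension at most $n-2$, and the frontiers of the $(n-1)$-cells. Then $\dim D\le n-2$.

Suppose that $x\in U\setminus D$ is not in an open cell. Then $x$ lies in an $(n-1)$-cell $M$, which splits a small neighborhood of $x$ into connected halves $W_+$ and $W_-$. Each half lies in one open cell. For a branch $s$ over $W_\pm$, the set of cluster values of $(s,\nabla s)$ at $x$ from that side is nonempty, connected, and finite. It is therefore a single point. The same holds at all nearby points of $M$.

*Step 3: selections of $S_A$.* Let $(x,y)\in\Gamma$ with $x\in M\setminus D$. By inner semicontinuity there are branches $s_\pm$ over $W_\pm$ that tend to $y$ at $x$. Near $x$, their boundary values on $M$ belong to $\Gamma$, and so they coincide with the unique branch over $M$ through $(x,y)$.

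Thus $s_+$ and $s_-$ glue to a $\kappa$-Lipschitzian selection $s$ of $S_A$ near $x$. The one-sided limits $H_\pm$ of $\nabla s$ at $x$ agree on $T_xM$. Consequently

$$\operatorname{rank}(H_+-H_-)\le1.$$

If $x$ lies in an open cell, let $s$ be the branch through $(x,y)$ and put $H_\pm:=\nabla s(x)$.

*Step 4: selections of $S_{A^*}$.* By Lemma 3.1 and continuity, $\det(I+KH_\pm)=1$. The determinant is affine along rank-one segments. Hence $\det(I+KH)=1$ for all $H\in[H_-,H_+]$.

Put $\Phi(x'):=x'+Ks(x')$. For almost all $a,b$ near $x$ we have

$$\Phi(a)-\Phi(b)=(I+K\bar H)(a-b),$$

where $\bar H$ is the mean of $\nabla s$ over $[a,b]$. This mean is arbitrarily close to $[H_-,H_+]$ when $a$ and $b$ are close to $x$. So $\Phi$ is bi-Lipschitzian near $x$, and it is open there by invariance of domain.

By (7), $s\circ\Phi^{-1}$ is a Lipschitzian selection of $S_{A^*}$ through $(x+Ky,y)$. By (8), its derivative at $\Phi(x')$ is $\nabla s(x')^*$ for almost all $x'$. Therefore $(x+Ky,y)$ is $\kappa$-liftable.

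*Step 5: conclusion.* Let $O$ be the image of $U\times V$ under the shear (7), and put

$$E:=\{x+Ky\mid(x,y)\in\Gamma,\ x\in D\}.$$

Since $S_0$ is finite-valued, $\dim E\le n-2$. The points over $U\setminus D$ are dense in $\Gamma$ by inner semicontinuity. Lemma 3.2 thus applies to $S_{A^*}$ and gives the modulus $\kappa$. $\square$

By Proposition 2.1, the theorem covers the basic and the Clarke subgradients of every definable locally Lipschitzian function, as well as all l.s.c. convex definable potentials. It yields the following symmetry of the second-order subdifferential. Assertion (ii) concerns adjoint equations of the form that arises for composite fields $\partial\varphi\circ g$ in [9, Theorem 4.6].

**Corollary 3.4 (symmetry of second-order subdifferentials).** *Let $\varphi$ be l.s.c. and definable, and let $\operatorname{gph}\partial\varphi$ be closed around its point $(\bar y,\bar v)$. Write $\mathcal H:=\partial^2\varphi(\bar y,\bar v)$. The following hold for $n\times n$ matrices $A$ and $G$:*

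*(i) One has*

$$\inf_{\|u\|=1}\operatorname{dist}\big(0;A^*u+\mathcal H(u)\big)=\inf_{\|u\|=1}\operatorname{dist}\big(0;Au+\mathcal H(u)\big).$$

*In particular, the solution map of (1) with $Q=\partial\varphi$ is Lipschitz-like if and only if $0\in\nabla_yf(\bar x,\bar y)u+\mathcal H(u)$ implies $u=0$.*

*(ii) If $\ker A\cap\ker G=\{0\}$, then the implications*

$$\big[w\in\mathcal H(u),\ A^*u+G^*w=0\big]\Longrightarrow u=w=0\qquad\text{and}\qquad\big[0\in Ay+\mathcal H(Gy)\big]\Longrightarrow y=0$$

*are equivalent.*

**Proof.** Assertion (i) follows from Theorem 3.3 and (5).

For (ii), let $L:=\{(Gy,-Ay)\mid y\in\mathbb R^n\}$. This subspace has dimension $n$, and its $\omega$-orthogonal complement is $L^\omega=\{(u,w)\mid A^*u+G^*w=0\}$. We must show that $\operatorname{gph}\mathcal H$ meets $L$ trivially if and only if it meets $L^\omega$ trivially.

We first find a Lagrangian complement of $L$. Put $L_0:=L\cap L^\omega$ and write $L=L_0\oplus L_1$, $L^\omega=L_0\oplus L_2$. Then $L_1$ and $L_2$ are $\omega$-orthogonal symplectic subspaces of equal dimension. Take the graph of an isomorphism $L_2\to L_1$ that reverses $\omega$, and add a Lagrangian complement of $L_0$ in $(L_1\oplus L_2)^\omega$. The sum is the required complement.

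A linear symplectic map $\Xi$ sends this complement to $\{0\}\times\mathbb R^n$. Then $\Xi L=\operatorname{gph}(-B)$ and $\Xi L^\omega=\operatorname{gph}(-B^*)$ for some matrix $B$. The set $\Xi(\operatorname{gph}\partial\varphi)$ is the graph of a definable isotropic field. Since

$$\operatorname{gph}\mathcal H=\{z\mid\omega(z,\cdot)\in N((\bar y,\bar v);\operatorname{gph}\partial\varphi)\},$$

the coderivative of that field has graph $\Xi(\operatorname{gph}\mathcal H)$. Apply Theorem 3.3 and (5) to it. $\square$

**Remark 3.5 (on the assumptions).** Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$. The choice $Q=A=J$ shows that maximal monotonicity cannot replace isotropy. A shift operator on $\ell^2$, with $\varphi=0$, shows that finite dimension is needed.

Nor can definability of the potential be replaced by Lipschitz continuity. Take the classical function $\eta(t):=\int_0^t\mathbf 1_X$, where both $X\subset\mathbb R$ and its complement meet every interval in positive measure. For $0<a<1$, the function $\eta(t)-at$ is monotone on no interval, so its local minimizers are dense. Hence $\partial\eta\equiv[0,1]$.

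Let $\varphi(y_1,y_2):=\eta(y_1)$, $A(y_1,y_2):=(0,y_1)$, $\bar y=0$, and $\bar v=(1/2,0)$. For $x$ near $\bar v$ we have $S_A(x)=\{x_2\}\times\mathbb R$, which is Lipschitz-like. On the other hand, $S_{A^*}(x)=\emptyset$ whenever $x_2\ne0$.

## 4. Counting Solutions of Transposed Systems

Let $\mathcal P_n$ be the set of pairs $(\operatorname{mult}S_A,\operatorname{mult}S_{A^*})$ that occur when $Q=\partial\varphi$, the potential $\varphi$ is a proper l.s.c. convex definable function on $\mathbb R^n$, and $S_A$ is Lipschitz-like at the reference point. A potential that becomes convex after adding $\rho\|\cdot\|^2/2$ gives nothing new, since $\rho I$ can be subtracted from $A$.

**Theorem 4.1 (solution counts for convex potentials).** *One has*

$$\mathcal P_1=\{(1,1)\},\qquad\mathcal P_2=\mathcal P_3=\{(k,k)\mid k\ge1\},$$

$$\mathcal P_n=\{(1,1)\}\cup\{(k,l)\mid k,l\ge2\}\quad\text{for }n\ge4.$$

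*Each of these pairs is realized by a convex semialgebraic potential with Lipschitzian gradient.*

We first reduce the problem to single-valued maps. Take $\lambda>0$ with $\lambda\|A\|<1$, put $B:=I-\lambda A$, and let $\psi$ be the Moreau envelope of $\varphi$ with parameter $\lambda$. Then $\psi$ is definable, $\nabla\psi$ is Lipschitzian, and $v\in\partial\varphi(y)$ if and only if $v=\nabla\psi(y+\lambda v)$; see [13]. It follows that

$$y\in S_A(x)\iff B^{-1}x=B^{-1}Aw+\nabla\psi(w),\quad\text{where }w=By+\lambda x.$$

This change of variables preserves the Lipschitz-like property and the multiplicity. For $A^*$ it produces the matrix $(B^{-1}A)^*$, with the same reference point $\bar y+\lambda\bar v$. So we may consider the maps

$$F:=A+\nabla\psi,\qquad F_*:=A^*+\nabla\psi,$$

where $\psi$ is definable and has Lipschitzian gradient.

We call $(F,F_*)$ *stable at $w$* if both inverses are Lipschitz-like around the corresponding points. Both maps are then open and finite-to-one near $w$ by Theorem 3.3, so (6) applies.

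We call the pair *conic* if it is stable at $0$ and $\nabla\psi$ is positively homogeneous. By scaling, the maps of a conic pair are everywhere stable and finite-to-one. They vanish only at $0$ and are therefore proper.

A conic pair is *linear along* a subspace $L$ if

$$\nabla\psi(w+\tau)=\nabla\psi(w)+\nabla\psi(\tau)\quad\text{for all }w\in\mathbb R^n,\ \tau\in L.$$

**Lemma 4.2 (passing to directional derivatives).** *If $(F,F_*)$ is stable at $w$, then its directional derivatives at $w$ form a conic pair whose local degrees at $0$ are $i(F,w)$ and $i(F_*,w)$. If $(F,F_*)$ is conic and linear along $L$, then the new pair is linear along $L+\mathbb Rw$.*

**Proof.** Put $g:=\nabla\psi$. The quotients $(g(w+td)-g(w))/t$ converge locally uniformly, as $t\downarrow0$, to a definable, Lipschitzian, positively homogeneous gradient $g_0(d)$. Property (4) passes to the limit by compactness, so the new pair is conic. Its maps do not vanish on the unit sphere, and uniform convergence there gives the equality of degrees.

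If $g$ is homogeneous, then

$$g(w+t(d+\sigma w))=(1+t\sigma)\,g\Big(w+\frac{td}{1+t\sigma}\Big)$$

for $\sigma\in\mathbb R$ and small $t$. Hence $g_0(d+\sigma w)=g_0(d)+\sigma g(w)$. Linearity along $L$ is inherited directly. $\square$

**Lemma 4.3 (equality of degrees in codimension two).** *If a conic pair is linear along a subspace $L$ of codimension two, then $i(F,0)=i(F_*,0)$.*

**Proof.** The Jacobian determinant of $F$ has one sign almost everywhere, by the sign property stated before (6). It is bounded away from zero by (4). These two properties and both degrees survive small changes of $A$.

Write $w=(\tau,d)\in L\times L^\perp$. Linearity along $L$ shows that $\psi$ is the sum of a quadratic form and a function $\psi_0(d)$. Thus, for some matrix $B$,

$$F(\tau,d)=\big(B_{11}\tau+B_{12}d,\ B_{21}\tau+B_{22}d+\nabla\psi_0(d)\big),$$

and $F_*$ has the same form with $B^*$. After a small change of $A$, we may assume that $B_{11}$ is invertible.

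Block elimination turns $F$ and $F_*$ into $B_{11}\times(C+\nabla\psi_0)$ and $B_{11}^*\times(C^*+\nabla\psi_0)$, where $C:=B_{22}-B_{21}B_{11}^{-1}B_{12}$. Absorb the symmetric part of $C$ into $\psi_0$. It remains to compare the planar maps $G_a$ and $G_{-a}$ for some $a\in\mathbb R$, where

$$G_b:=\nabla\psi_0+bJ,\qquad\det\nabla G_b=\det\nabla^2\psi_0+b^2\quad\text{a.e.}$$

A positively homogeneous Lipschitzian map $G$ of the plane satisfies $\det\nabla G=\det(G,\partial_\vartheta G)$ almost everywhere on the unit circle. So $G$ has no zero on the circle if its Jacobian determinant is bounded away from zero.

If $\det\nabla G_a$ is negative, this applies to every $G_b$ with $|b|\le|a|$. Then $G_a$ and $G_{-a}$ are homotopic without zeros on the circle. If it is positive, the observation applies whenever $|b|\ge|a|$. Letting $|b|\to\infty$, we see that both maps have the degree of $\pm J$, which is one. $\square$

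The unequal pairs come from the next construction. Identify $\mathbb R^4$ with $\mathbb C^2$ and write $z_1=re^{i\alpha}$, $z_2=se^{i\beta}$. For a real function $c(z_1,z_2)$, let $\nabla_1c$ and $\nabla_2c$ be its partial gradients. Let $\Delta(c)$ be the determinant of the real $2\times2$ mixed block of its Hessian.

We shall use the following formula in polar coordinates $(\rho,\vartheta)$, where $\theta:=j\vartheta+\vartheta_0$:

$$\det\nabla^2\big[p(\rho)\cos\theta\big]=p''\Big(\frac{p'}\rho-\frac{j^2p}{\rho^2}\Big)\cos^2\theta-j^2\Big[\Big(\frac p\rho\Big)'\Big]^2\sin^2\theta.\tag{9}$$

**Lemma 4.4 (a potential with two winding numbers).** *For any $k,l\ge2$ there is a semialgebraic function $c$ on $\mathbb C^2$, positively homogeneous of degree two and with Lipschitzian gradient, that has the following properties:*

*(a) Outside a closed semialgebraic set $\Sigma$ of dimension two, $c$ is $C^2$ and $\Delta(c)\le-\gamma$ for some $\gamma>0$. The set $\Sigma$ meets $\{z_1z_2=0\}$ only at the origin.*

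*(b) $\nabla_2c(z_1,0)=C_1re^{-ik\alpha}$ and $\nabla_1c(0,z_2)=C_2se^{-il\beta}$ with $C_1,C_2>0$.*

**Proof.** The rational numbers

$$\mu:=\frac{2(l-1)}{kl-1},\qquad\nu:=\frac{2(k-1)}{kl-1}$$

lie in $(0,1)$ and satisfy $k\mu+\nu=\mu+l\nu=2$. Put $Z_1:=r^\mu e^{i\alpha}$ and $Z_2:=s^\nu e^{i\beta}$. We start from

$$c_0:=\operatorname{Re}(Z_1^kZ_2+Z_1Z_2^l)=r^{2-\nu}s^\nu\cos(k\alpha+\beta)+r^\mu s^{2-\mu}\cos(\alpha+l\beta).\tag{10}$$

Separate orientation-preserving changes of $z_1$ and $z_2$ multiply $\Delta$ by a positive factor. In the coordinates $(Z_1,Z_2)$, which are smooth off the axes, the determinant for $c_0$ equals $-|kZ_1^{k-1}\zeta|^2$, where

$$\zeta:=1+\frac{lZ_2^{l-1}}{kZ_1^{k-1}}.$$

Since $(k-1)\mu=(l-1)\nu$, the function $\zeta$ is invariant under positive scaling of $(z_1,z_2)$. Put $\Sigma:=\{\zeta=0\}\cup\{0\}$. We modify $c_0$ in three disjoint conical regions, one around $\Sigma$ and one around each axis. All cutoff functions below are $C^2$ and piecewise polynomial.

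*Step 1: near $\Sigma$.* Let $\chi_0=1$ on $[0,1/2]$ and $\chi_0=0$ on $[1,\infty)$. Put

$$\eta(z):=\delta\chi_0(|z|)\frac{z^3}{|z|},\qquad\Theta(z):=z^3+\eta(z).$$

The function $\eta$ has Lipschitzian derivative. For $g\in\mathbb C\setminus\{0\}$, formula (9) applies to $\operatorname{Re}(g\Theta)/|g|$ with $j=3$ and $p(\rho)=\rho^3+\delta\rho^2\chi_0(\rho)$. For $0<\rho\le1/2$ its value is

$$-(6\rho+2\delta)(6\rho+7\delta)\cos^2\theta-9(2\rho+\delta)^2\sin^2\theta\le-9\delta^2.$$

On $[1/2,1]$ the value tends uniformly to $-36\rho^2$ as $\delta\to0$. Fix a small $\delta>0$. Then the Hessian of $\operatorname{Re}(g\Theta)/|g|$ is bounded on $0<|z|\le1$, and its determinant is below a negative constant, uniformly in $g$.

The complex derivatives $\zeta_j:=\partial\zeta/\partial Z_j$ do not vanish where $|\zeta|\le1/2$. On that region define

$$g:=\frac{kZ_1^{k-1}}{6\zeta_1\zeta_2},$$

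which is homogeneous of degree two in $(z_1,z_2)$. Add to $c_0$ the term $\varepsilon^3\operatorname{Re}[g\,\eta(\zeta/\varepsilon)]$, which vanishes for $|\zeta|\ge\varepsilon$.

Consider the points of the unit sphere with $0<|\zeta|\le\varepsilon$. In the coordinates $(Z_1,Z_2)$, the mixed Hessian of the sum is the real bilinear form

$$(a,b)\mapsto\varepsilon\operatorname{Re}\big(g\,\nabla^2\Theta(\zeta/\varepsilon)[\zeta_1a,\zeta_2b]\big)+O(\varepsilon^2)|a||b|.$$

Indeed, $c_0$ contributes $\operatorname{Re}(6g\zeta\cdot\zeta_1a\cdot\zeta_2b)$, which is the part coming from $z^3$. Every term of the correction containing at most one derivative of $\eta$ is $O(\varepsilon^2)$. For a small fixed $\varepsilon$, the determinant of this form is therefore below a negative constant.

*Step 2: removing the smaller term near $z_2=0$.* Put $t:=s/r$ and use the coordinates $(\log r,\alpha)$ and $(\log s,\beta)$. The mixed block of the first term in (10) is $r^{2-\nu}s^\nu$ times a bounded matrix with determinant $-k\nu(2-\nu)$.

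Multiply the second term by $\chi(t/t_0)$, where $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Its mixed block is then $O(r^\mu s^{2-\mu})$, uniformly in $t_0$. The ratio of the two sizes is $t^{2-\mu-\nu}$, which tends to zero with $t$. So for small $t_0$ the determinant remains negative on $0<t\le2t_0$.

*Step 3: smoothing at $z_2=0$.* For $t\le t_0$ the function now equals $a(r,s)\cos\theta$, where $\theta=k\alpha+\beta$, $a=r^2m(t)$, and $m(t)=t^\nu$. Replace $m$ by a concave semialgebraic $C^2$ function with $m'>0$ that equals $C_1t$ near $0$ and $t^\nu$ near $t_0$. Such a function is obtained by rounding the corner of $\min\{C_1t,t^\nu\}$ with $C_1$ large. Direct computation gives

$$\Delta=-\frac k{rs}\big(a\,a_{rs}\cos^2\theta+a_ra_s\sin^2\theta\big).$$

The quantities $a_r=r(2m-tm')$, $a_s=rm'$, and $a_{rs}=m'-tm''$ are positive by concavity. Hence $\Delta<0$. Near the punctured axis the function is $C_1\operatorname{Re}(re^{ik\alpha}z_2)$. It is smooth there, with $\Delta=-kC_1^2$, and it gives the first formula in (b).

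Repeat Steps 2 and 3 near $z_1=0$ with the two terms of (10) interchanged. The resulting function $c$ is homogeneous and has locally Lipschitzian gradient off the origin, so its gradient is globally Lipschitzian. Step 1 and compactness of the unit sphere give the uniform bound in (a). $\square$

**Proof of Theorem 4.1.** We first prove the restrictions. For $n=1$, a continuous open map of an interval is one-to-one. For $n\ge2$, Lemma 4.2 allows us to assume that $(F,F_*)$ is conic. Its multiplicities at $0$ are denoted by $k$ and $l$. If $n=2$, then $k=l$ by Lemma 4.3.

*The case $n=3$.* The maps $F/\|F\|$ and $F_*/\|F_*\|$ of the unit sphere $S^2$ are open and finite-to-one. By Stoïlow's theorem [7] they are branched coverings, with $k$ and $l$ sheets respectively. Their branching orders at $w\in S^2$ are $|i(F,w)|$ and $|i(F_*,w)|$. The directional derivatives at $w$ are linear along $\mathbb Rw$, so these orders agree by Lemmas 4.2 and 4.3. The Riemann–Hurwitz formula gives

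$$2k-2=\sum_{w\in S^2}\big(|i(F,w)|-1\big)=\sum_{w\in S^2}\big(|i(F_*,w)|-1\big)=2l-2.$$

*The exclusion of $k=1<l$.* We use the dimension reduction argument familiar from geometric measure theory. Suppose that conic pairs in $\mathbb R^n$ with $k=1<l$ exist. Choose one that is linear along a subspace $L$ of the largest possible dimension. By Lemma 4.3, $\operatorname{codim}L\ge3$.

Since $k=1$, scaling shows that $F$ is one-to-one, so $|i(F,w)|=1$ for all $w$. By Lemma 4.2 and the maximality of $L$, we have $|i(F_*,w)|=1$ for all $w\notin L$.

The map $F_*$ is linear and one-to-one on $L$. Moreover, $F_*(w)=F_*(\tau)$ with $\tau\in L$ implies $F_*(w-\tau)=0$, and so $w=\tau$. Thus

$$F_*\colon\mathbb R^n\setminus L\to\mathbb R^n\setminus F_*(L)$$

is a proper local homeomorphism of a connected space to a simply connected one. It is therefore one-to-one, which gives $l=1$, a contradiction. The case $l=1<k$ is symmetric.

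It remains to realize the listed pairs. As noted before the theorem, any semialgebraic potential with Lipschitzian gradient may be used. The dimension can be raised without changing the pair by passing to $\varphi(y)+\|y'\|^2/2$ and $A\oplus0$. The pair $(1,1)$ is realized by $\varphi(y)=y^2/2$ and $A=0$ on $\mathbb R$.

*The pairs $(k,k)$ in the plane.* Take $A=0$ and $\varphi=\rho^2\cos j\vartheta$ with $j=k+1$. By (9), $\det\nabla^2\varphi\le-4$ off the origin. Hence $(\nabla\varphi)^{-1}$ is Lipschitz-like by Lemma 3.2. The gradient $\rho e^{i\vartheta}(2\cos j\vartheta-ij\sin j\vartheta)$ has degree $-k$.

*The pairs $(k,l)$ in $\mathbb R^4$.* Take $c$ from Lemma 4.4. For small $\lambda>0$ the map

$$\Psi(z):=\big(z_1+\lambda\nabla_2c(z),\ z_2+\lambda\nabla_1c(z)\big)$$

is a bi-Lipschitzian homeomorphism of $\mathbb R^4$. Define

$$\varphi:=\big(c+\lambda\langle\nabla_1c,\nabla_2c\rangle\big)\circ\Psi^{-1},\qquad A(y_1,y_2):=(-y_2/\lambda,\,0).$$

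We have $d(\varphi\circ\Psi)=\langle\nabla c,d\Psi\rangle$ almost everywhere. So the semialgebraic function $\varphi$ has the Lipschitzian gradient $\nabla c\circ\Psi^{-1}$. It follows that

$$(A+\nabla\varphi)\circ\Psi=(-z_2/\lambda,\ \nabla_2c),\qquad(A^*+\nabla\varphi)\circ\Psi=(\nabla_1c,\ -z_1/\lambda).\tag{11}$$

By (a), both maps in (11) are local diffeomorphisms off $\Sigma$, with uniformly bounded inverse derivatives and with Jacobians of constant sign. Their inverses are Lipschitz-like by Lemma 3.2, with $E$ the image of $\Sigma$.

By (b), both maps vanish only at $0$, and they are proper by homogeneity. For $q\ne0$, the first takes the value $(0,q)$ at exactly $k$ points, and the second takes the value $(q,0)$ at exactly $l$ points. None of these points lies in $\Sigma$. The local degrees at $0$ thus have absolute values $k$ and $l$, and (6) completes the proof. $\square$

**Remark 4.5 (variational inequalities over convex sets).** All pairs $(k,l)$ with $k,l\ge2$ also occur for affine variational inequalities over closed convex semialgebraic sets in $\mathbb R^5$.

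Take the last example with $\varphi$ made convex. Use the set $\operatorname{epi}\varphi$, the matrix $A\oplus0$, and the normal vector $(0,-1)$ at the origin. The nearby solutions are the points $(y,\varphi(y))$ for which the parameter equals $(Ay+\tau\nabla\varphi(y),-\tau)$. This map of $(y,\tau)$ differs from $(F(y),-\tau)$ by a term whose Lipschitz constant tends to zero at $(0,1)$.

Such a term preserves the Lipschitz-like property of the inverse by the Lyusternik–Graves theorem. It preserves the local degree because $\|F(y)\|\ge\gamma'\|y\|$ for some $\gamma'>0$. The same argument applies to $A^*$.

Theorem 4.1 implies that transposition preserves strong regularity for convex definable potentials. This does not extend to the hemivariational inequalities of [9], although Theorem 3.3 applies to them when the potential is definable and Lipschitzian.

**Example 4.6 (loss of uniqueness for basic subgradients).** There is a locally Lipschitzian semialgebraic potential on $\mathbb R^2$ for which $S_A$ and $S_{A^*}$ are Lipschitz-like with multiplicities $1$ and $2$. Put

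$$h(y):=\begin{cases}\dfrac{y_1^2y_2^2}{(y_2-y_1)^3}&\text{if }y_1y_2<0,\\[2mm]0&\text{otherwise,}\end{cases}\qquad\theta(t):=\begin{cases}t^2/2&\text{if }t\ge0,\\3t^2/2&\text{if }t\le0.\end{cases}$$

Let $q(y):=\theta(y_2)-\theta(y_1)$, $\varphi:=h+q$, $A:=2J$, and $(\bar y,\bar v)=(0,0)$.

The function $h$ is odd, nonlinear, positively homogeneous, and $C^1$ off the origin. It therefore has no Fréchet subgradient at $0$, and $\operatorname{gph}\partial h$ is the closure of $\{(y,\nabla h(y))\mid y\ne0\}$. The gradient $\nabla h$ is constant on each punctured line through $0$. By Euler's identity it is nonzero where $y_1y_2<0$. For small $s\ge0$ we have

$$\gamma_1(s):=\nabla h(-s,1)=(-2s,0)+O(s^2),\qquad\gamma_2(s):=\nabla h(1,-s)=(0,2s)+O(s^2).$$

Near the origin, $\operatorname{gph}\partial\varphi$ thus consists of six pieces:

- two pieces $v=\nabla q(y)$, over the first and the third quadrant;
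- two pieces $y=t(-s,1)$, $v=\gamma_1(s)+\nabla q(y)$, with $s\ge0$ and $\pm t\ge0$;
- two pieces $y=t(1,-s)$, $v=\gamma_2(s)+\nabla q(y)$, with $s\ge0$ and $\pm t\ge0$.

Each piece is a smooth image of a quadrant. The pieces are joined cyclically along six edges, which lie over the half-axes $e_1$ and $e_2$, along $\gamma_1$, over the half-axes $-e_2$ and $-e_1$, and along $\gamma_2$. Dividing the plane into six sectors, we obtain a Lipschitzian parametrization $\Psi$, smooth on each sector, of a neighborhood of the origin in $\operatorname{gph}\partial\varphi$.

The map $F_b(y,v):=bJy+v$ sends the tangent vectors of the six edges to

$$(-1,b),\quad(-b,1),\quad(-2,0),\quad(b,-3),\quad(3,-b),\quad(0,2).$$

For $b=\pm2$, the determinants of cyclically consecutive vectors are $3,2,6,5,6,2$, all positive. The vectors make one full turn for $b=2$ and two full turns for $b=-2$. The map $F_b\circ\Psi$ differs from the corresponding piecewise linear map by a term whose Lipschitz constant tends to zero at the origin.

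Hence $F_2\circ\Psi$ is a bi-Lipschitzian homeomorphism near $0$. So $\Psi$ is one-to-one there, and $S_A$ is strongly regular. By Theorem 3.3, $S_{A^*}$ is Lipschitz-like with finite multiplicity. The local degree of $F_{-2}\circ\Psi$ is two, and (6) gives $\operatorname{mult}S_{A^*}=2$.

We close with a question that remains open here. The counterexample in Remark 3.5 has a subgradient graph of dimension greater than $n$, which cannot happen for a convex potential. We do not know whether $S_A$ and $S_{A^*}$ are Lipschitz-like simultaneously for every l.s.c. convex potential on $\mathbb R^n$, without definability.

## References

[1] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota: Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007) 556–572.

[2] A. L. Dontchev, R. T. Rockafellar: Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. 6 (1996) 1087–1105.

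[3] L. van den Dries, C. Miller: Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[4] D. Drusvyatskiy, A. S. Lewis: Semi-algebraic functions have small subdifferentials, Math. Program. 140 (2013) 5–29.

[5] H. Gfrerer, J. V. Outrata: On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, J. Math. Anal. Appl. 508 (2022) 125895.

[6] M. S. Gowda, R. Sznajder: On the Lipschitzian properties of polyhedral multifunctions, Math. Program. 74 (1996) 267–278.

[7] R. Luisto, P. Pankka: Stoïlow's theorem revisited, Expo. Math. 38 (2020) 303–318.

[8] J. Ma, D. Sun: The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194, version of August 2026.

[9] B. S. Mordukhovich: Coderivative calculus and robust Lipschitzian stability of variational systems, J. Convex Analysis 13 (2006) 799–822.

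[10] W. Ouyang, A. Milzarek: From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164 (2026).

[11] S. Rickman: Quasiregular Mappings, Springer, Berlin (1993).

[12] S. M. Robinson: Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992) 691–714.

[13] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[14] R. T. Rockafellar, D. Zagrodny: A derivative-coderivative inclusion in second-order nonsmooth analysis, Set-Valued Anal. 5 (1997) 89–105.

[15] J. Väisälä: Discrete open mappings on manifolds, Ann. Acad. Sci. Fenn. Ser. A I 392 (1966) 1–10.
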